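# Limits of Order Determination in the Envelope Model for Function-on-Function Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian information criterion (BIC) consistently selects the two dimensions of the functional envelope linear model when the basis sizes are fixed. We determine how far this extends to growing bases. We consider a fixed Gaussian model with polynomially decaying spectra and isolated material eigenvalues, and bases of size $o(n)$ whose spans contain the envelopes. For bases of comparable size, of order at least $\sqrt{n\log n}$, we find the exact leading term of the likelihood gained by any fixed numbers of superfluous response and predictor directions. This gives the consistency region of BIC over the full search grid, apart from its boundary. In the symmetric case with envelope dimensions at least two, the critical basis size is an explicit multiple of $\sqrt{n\log n}$. It is strictly smaller than either envelope alone would allow. For much larger bases and a bounded search grid, we also find the sharp constant for an additional penalty that restores consistency.

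**Keywords:** Information criterion; Large deviations; Likelihood ratio; Minimal penalty; Order determination; Simultaneous envelope

## 1. Introduction

Su, Li, and Cook (2023) extended the simultaneous envelope of Cook and Zhang (2015) to regression between random functions. Their Functional Envelope Linear Model (FELM) is fitted to $k$ basis coefficients of the predictor and $l$ of the response. Their Theorem 7 shows that, for fixed $k$ and $l$, BIC recovers the dimensions $s_0$ and $t_0$ of the response and predictor envelopes. Since the bases must be rich enough to contain unknown envelopes, it is natural to enlarge them with the sample size $n$. In this article we find how fast they can grow before that theorem fails.

The obstruction comes from the small sample eigenvalues, which crowd together on the logarithmic scale. A combination of neighboring sample eigenvectors is then almost an eigenvector, and it can be aligned with noise at little cost in likelihood. With two envelopes, a spurious response direction and a spurious predictor direction can also be aligned with each other. Our main contribution is the exact size of this joint effect.

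For example, under the assumptions of Section 2, let $k=l$ and $s_0=t_0=u\ge2$, and let both spectra decay as $j^{-\gamma}$. Then the critical basis size is
$$
k_n^*=\frac{\gamma}{\pi}\,\frac{z^2-1}{\sqrt{8z}}\,\sqrt{n\log n},\qquad\text{where $z$ is the real root of } z^3+z=2u+1. \tag{1}
$$

Apart from Su, Li, and Cook (2023), the closest earlier work is Zhang and Mai (2018), who proved consistency of BIC-type criteria for a single envelope in fixed dimension. Wu, Antonelli, and Su (2025) studied consistent estimation for functional predictor envelopes along growing bases. For other models, breakdown of classical likelihood criteria has been studied by Chen and Chen (2008), Bai, Choi, and Fujikoshi (2018), and He et al. (2018). Minimal penalties were introduced by Birgé and Massart (2007). To our knowledge, none of this work gives the joint effect found here.

## 2. Functional Envelope Linear Model with Growing Bases

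Let $Y=\alpha+BX+\epsilon$, where $X$ and $\epsilon$ are independent centered Gaussian elements of Hilbert spaces, with injective covariance operators $\Sigma_X$ and $\Sigma_\epsilon$. The predictor envelope is the smallest reducing subspace of $\Sigma_X$ containing the range of $B^*$. The response envelope is the smallest reducing subspace of $\Sigma_\epsilon$, or equivalently of $\Sigma_Y$, containing the range of $B$ (Su, Li, and Cook 2023, Theorem 2). The model is fixed, and the dimensions $s_0,t_0$ are finite and positive.

We observe $n$ independent copies of the coordinates $\tilde X\in\mathbb R^k$ and $\tilde Y\in\mathbb R^l$ in orthonormal bases that may depend on $n$. Eigenvalues and eigenvectors belonging to an envelope are called *material*.

**Assumption 1.** The spans of the bases contain the envelopes, and $k+l=o(n)$. Moreover, with constants independent of $n$:

1. The ordered eigenvalues of $\Sigma_{\tilde X}$ satisfy $|\log\tau_j+\gamma_X\log j-c_X|\le C/j$, where $\gamma_X>1$. Those of $\Sigma_{\tilde Y}$ satisfy the same condition with $\gamma_Y>1$ and $c_Y$.
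2. In each of these matrices, every material eigenvalue is simple and lies at distance at least $1/C$ from the other eigenvalues.

For instance, let $X$ and $\epsilon$ be Brownian motions, use their sine eigenbasis, and support $B$ on a finite block in that basis. For large enough bases of size $o(n)$, the assumption holds with $\gamma_X=\gamma_Y=2$ for almost every such $B$.

Let $S$ denote centered sample covariance matrices. Up to a term free of $(s,t)$, twice the maximized log-likelihood at dimensions $(s,t)$ is
$$
\Lambda(s,t)=n\max_{\Gamma,\Phi}\Big\{\log\frac{\det S_{\Gamma^\top\tilde Y}}{\det S_{\Gamma^\top\tilde Y\mid\Phi^\top\tilde X}}-I_X(\Phi)-I_Y(\Gamma)\Big\}. \tag{2}
$$
Here $\Gamma\in\mathbb R^{l\times s}$ and $\Phi\in\mathbb R^{k\times t}$ have orthonormal columns,
$$
I_X(\Phi)=\log\det(\Phi^\top S_X\Phi)+\log\det(\Phi^\top S_X^{-1}\Phi),
$$
and $I_Y$ is analogous. The maximum is global. It is invariant under rotations of the bases, so it covers both the direct and the Karhunen–Loève implementation. The BIC estimate $(\hat s,\hat t)$ minimizes $-\Lambda(s,t)+st\log n$ over $\{1,\dots,l\}\times\{1,\dots,k\}$.

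## 3. Likelihood Gain from Superfluous Directions

Put
$$
\delta_X=\frac{\pi k}{\gamma_X\sqrt n},\qquad \delta_Y=\frac{\pi l}{\gamma_Y\sqrt n},\qquad L=\log n,\qquad M=L+\frac{(k+l)^2}{n}.
$$
For $x,y,h\ge0$, define
$$
\Psi(x,y,h)=\inf_{c,d>0}\Big[(1+c+d)^2\Big\{\frac{x}{c(1+c)}+\frac{y}{d(1+d)}\Big\}+(1+c+d)h\Big]. \tag{3}
$$
This function is continuous, nondecreasing, and homogeneous of degree one.

**Theorem 1.** Under Assumption 1, for fixed integers $p,q\ge0$,
$$
\Lambda(s_0+p,t_0+q)-\Lambda(s_0,t_0)\le\Psi\{q\delta_X^2,\;p\delta_Y^2,\;(p+q)L\}+o_p(M).
$$
If also $k\asymp l$ and $\liminf k/\sqrt{n\log n}>0$, then equality holds.

The first two arguments measure the crowding of eigenvalues. The third measures the freedom to choose a location in the spectrum. Two special cases are
$$
\Psi(x,0,h)=(\sqrt x+\sqrt h)^2,\qquad \Psi(x,y,0)=(x^{1/3}+y^{1/3})^3. \tag{4}
$$
For the first, let $d\to0$. For the second, use $c(1+c)<(c+\frac12)^2$ and let $c,d\to\infty$, which gives $\inf_{0<\kappa<1}\{x/\kappa^2+y/(1-\kappa)^2\}$.

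Thus, for comparable bases much larger than $\sqrt{n\log n}$, the cube roots of the two gains add. When $\delta_X=\delta_Y$, one superfluous direction in each envelope gains eight times as much as one direction in a single envelope.

## 4. Order Determination

**Theorem 2.** Suppose that Assumption 1 holds, $\delta_X/\sqrt L\to a$, and $\delta_Y/\sqrt L\to b$, with $a,b\in[0,\infty)$. Consider the inequalities
$$
\Psi(qa^2,pb^2,p+q)<qs_0+pt_0+pq,\qquad (p,q)\in\mathbb Z_{\ge0}^2\setminus\{(0,0)\}. \tag{5}
$$

1. If all of them hold, then $P\{(\hat s,\hat t)=(s_0,t_0)\}\to1$.
2. If $a,b>0$ and one of them is strictly reversed, then $P\{(\hat s,\hat t)=(s_0,t_0)\}\to0$.

By (4), the inequalities with $pq=0$ say that $a<\sqrt{s_0}-1$ and $b<\sqrt{t_0}-1$. The others describe the interaction between the envelopes. In the symmetric case, the interaction determines the threshold.

**Corollary 1.** Under Assumption 1, let $k=l$, $\gamma_X=\gamma_Y=\gamma$, and $s_0=t_0=u\ge2$. With $k_n^*$ as in (1), the probability of correct selection tends to one if $\limsup k/k_n^*<1$, and to zero if $\liminf k/k_n^*>1$. The constant $a_u=(z^2-1)/\sqrt{8z}$ satisfies $a_u<\sqrt u-1$, and $a_u/(\sqrt u-1)\to1/2$ as $u\to\infty$.

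For example, $a_2\approx0.373$ and $a_3\approx0.543$, against one-envelope limits of $0.414$ and $0.732$. Far above the threshold, a larger penalty restores consistency.

**Corollary 2.** Under Assumption 1, let $k/l$ have a finite positive limit, and let $k/\sqrt{n\log n}\to\infty$. Add $K(t\delta_X^2+s\delta_Y^2)$ to BIC, and search over $s,t\le m$ with $m$ fixed. If $K>4$, the selector is consistent for every $m\ge\max(s_0,t_0)$. If $K<4$, its probability of correct selection tends to zero for every sufficiently large $m$.

## Supplementary Materials

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. "With high probability" means with probability tending to one. Statements about $X$ also apply to $Y$. We take the population covariances to be diagonal and list material coordinates first. After centering, there are $N=n-1$ independent centered observations.

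### S1. Local Density of the Sample Eigenvalues

Let $\hat\tau_j$ be the eigenvalues of $S_X$, and let $r_n=(M/n)^{1/8}$. For a center $\xi\in\mathbb R$, define the diagonal matrix
$$
A_\xi=n\,\mathrm{diag}\big[\min\{(\log\hat\tau_j-\xi)^2,r_n^2\}\big],
$$
indexed by the immaterial $j$.

**Lemma 1.** Let $\psi$ be continuous with $0\le\psi(v)\le C/(1+v)$.

(a) Uniformly in $\xi$,
$$
\mathrm{tr}\,\psi(A_\xi/M)\le\frac{\delta_X\sqrt M}{\pi}\int_{\mathbb R}\psi(v^2)\,dv+o_p(M).
$$
In particular, $\mathrm{tr}(A_\xi+\mu)^{-1}\le\delta_X/\sqrt\mu+o_p(1)$ when $\mu\asymp M$.

(b) If $\delta_X^2\asymp M$, then with high probability there are at least $(n/M)^{1/2-o(1)}$ disjoint sets of immaterial indices, called *windows*, with the following properties. Each has $O\{M\log(n/M)\}$ members, whose log-eigenvalues lie within $o(r_n)$ of a center $\xi$. Equality holds in (a) for the trace restricted to the window, uniformly over windows.

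*Proof.* We use the Gaussian resolvent method (Pastur and Shcherbina 2011). Normalize $S=S_X$ by $N$, and write $\Sigma=\Sigma_{\tilde X}$. Assumption 1 gives
$$
\#\{j:\log\tau_j\in I\}\le k\,\mathrm{length}(I)/\gamma_X+C \tag{6}
$$
for every interval $I$. For fixed $\omega>0$, we have $e^{-\omega}\Sigma\preceq S\preceq e^\omega\Sigma$ outside an event of exponentially small probability.

Fix $\varepsilon>0$, and put $\nu=(\varepsilon M/n)^{1/2}$ and $z=1+i\nu$. For $\xi$ within distance one of the range of the $\log\tau_j$, divide $S$ and $\Sigma$ by $e^\xi$. Define
$$
\mathcal G=(S-z)^{-1},\qquad T_\xi=\nu\,\mathrm{Im\,tr}\,\mathcal G=\nu^2|\mathcal G|^2,\qquad w=N^{-1}\mathrm{tr}(S\mathcal G).
$$

The gradient of $\mathrm{tr}f(S)$ in the standardized data has squared norm $4N^{-1}\mathrm{tr}\{S|f'(S)|^2\Sigma\}$. For the functions used here, this is polynomially bounded in $n$. It is at most $8N^{-1}\sum_j\hat\tau_j^2|f'(\hat\tau_j)|^2$ when $\Sigma\preceq2S$. The Poincaré inequality therefore gives
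$$
\mathrm{var}(w)\le C(ET_\xi+1)/(n^3\nu^4).
$$
Separating the eigenvalues with $|\log\hat\tau_j|\le\omega$ and using (6), we get
$$
E|w|\le Ck/(n\omega)+C(k\omega+1)/(n\nu)+o(1).
$$
Since $k=O(n\nu)$ and $\omega$ is arbitrary, $m:=1-Ew\to1$. Also $\mathrm{Im}\,m\le0$.

Gaussian integration by parts in $S\mathcal G=I+z\mathcal G$ gives
$$
E\mathcal G_{jj}=\frac1{\tau_jm-z}+a_jE\{(w-Ew)\mathcal G_{jj}+N^{-1}(\mathcal GS\mathcal G)_{jj}\},\qquad a_j=\frac{\tau_j}{\tau_jm-z}.
$$
Here $|a_j|\le C/\nu$, and $\sum_j|a_j|^2\le C(k\nu+1)/\nu^2$ by (6). By Cauchy–Schwarz, the two error terms contribute to $ET_\xi$ at most
$$
C\frac{\sqrt{k\nu+1}}{(n\nu^2)^{3/2}}(ET_\xi+1)+C\frac{ET_\xi}{n\nu^2}+C\frac kn=o(ET_\xi+1).
$$

For the main term, put $\sigma_j=\tau_j\mathrm{Re}\,m$ and $\nu'=\nu+|\mathrm{Im}\,m|/\mathrm{Re}\,m$. If $|\sigma_j-1|\le\nu'^{1/4}$, then
$$
\mathrm{Im}(\tau_jm-z)^{-1}=\{1+o(1)\}\nu'/(\log^2\sigma_j+\nu'^2).
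$$
The other terms are uniformly $o(1)$. Applying (6) to level sets yields $ET_\xi\le\pi k\nu/\gamma_X+o(M)$.

When $\Sigma\preceq2S$, the gradient of $\sqrt{1+T_\xi}$ is $O(M^{-1/2})$. Apply the Gaussian inequality $\|f-Ef\|_{L^r}\le C\sqrt r\,\|\nabla f\|_{L^r}$ (Pisier 1986) with $r=L$, on a grid of centers of mesh $n^{-2}$. This gives
$$
\sup_\xi T_\xi\le\pi k\nu/\gamma_X+o_p(M).
$$
Let $I$ have length $\ell$, a fixed multiple of $\sqrt{M/n}$. Integrate $T_\xi$ over the $\sqrt{\nu\ell}$-neighborhood of $I$. Each log-eigenvalue in $I$ contributes at least $\{2-o(1)\}\nu\arctan\sqrt{\ell/\nu}$. Letting $\varepsilon\to0$ shows, uniformly in $I$, that
$$
\#\{j:\log\hat\tau_j\in I\}\le k\ell/\gamma_X+o_p(M). \tag{7}
$$
Upper Riemann sums now prove (a), because the truncated entries contribute $O\{kM/(nr_n^2)\}=o(M)$.

For (b), the interval $[\log\tau_k,\log\tau_k+\omega]$ contains $k(1-e^{-\omega/\gamma_X})+o_p(k)$ sample log-eigenvalues. Divide it into cells of length $\ell$. By (7), the fraction of cells with count below $(1-\varepsilon)k\ell/\gamma_X$ is at most $C\omega/\varepsilon+o_p(1)$. For any fixed block length and small $\omega$, at least half the blocks of consecutive cells contain no such cell. Take these blocks as windows. Let the relative cell length, $\varepsilon$, and $\omega$ tend to zero, and the relative block length to infinity, sufficiently slowly. Lower Riemann sums complete the proof. ∎

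### S2. From the Likelihood to a Gaussian Matrix

Let $U$ and $V$ be the matrices of left singular vectors of the predictor and response data, and put $R=V^\top U$. Subscripts $1$ and $0$ denote material and immaterial blocks. Define
$$
R^0=\mathrm{diag}(R_{11},0),\quad \Delta=\sqrt n(R-R^0),\quad J(D)=-\log\det(I-DD^\top),\quad \Lambda_0=nJ(R^0).
$$

Let $X_1,Y_1$ be the data matrices of the population material scores. Put $Q_1=X_1(X_1^\top X_1)^{-1/2}$, and define $P_1$ likewise from $Y_1$. If $x_j$ is a material column of the predictor data, then
$$
\Big|n^{-1}\sum_{i\ne j}x_ix_i^\top x_j/|x_j|\Big|=O_p(n^{-1/2}),
$$
by independence and the bounded trace. The eigengaps therefore give $|U_1-Q_1|=O_p(n^{-1/2})$, after choosing signs.

Since $U^\top Q_1$ is a function of $S_X$, we can rotate $U$ to $(Q_1,Q_0)$ by an $S_X$-measurable orthogonal matrix within Frobenius distance $O_p(n^{-1/2})$ of $I$. Construct $(P_1,P_0)$ similarly. Then
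$$
|R-(P_1,P_0)^\top(Q_1,Q_0)|=O_p(n^{-1/2}). \tag{8}
$$
The two immaterial data blocks are rotation invariant, independent of each other, and independent of $(X_1,Y_1)$. Given $\mathcal F=\sigma(X_1,Y_1,S_X,S_Y)$, the matrices $Q_0$ and $P_0$ are therefore independent uniform orthonormal frames in $Q_1^\perp$ and $P_1^\perp$.

The matrix $\rho=P_1^\top Q_1$ has a limit of norm less than one. By minimality of the envelopes, this limit has no zero row or column. Put $N_Y=(I-\rho\rho^\top)^{-1/2}$, $N_X=(I-\rho^\top\rho)^{-1/2}$, and
$$
H=\sqrt n\begin{pmatrix}0&N_YP_1^\top Q_0\\ P_0^\top Q_1N_X&P_0^\top Q_0\end{pmatrix}.
$$
Throughout, $G$ denotes a matrix of independent standard normal variables.

**Lemma 2.** The following hold conditionally on $\mathcal F$, with high probability.

(a) There are $\sigma_n\to1$ and an event $\Omega_n$ of probability tending to one such that $E\{f(H)1_{\Omega_n}\}\le Ef(\sigma_nG)$ for every convex $f\ge0$. In particular, $\|\Delta\|=O_p(\sqrt{k+l})$.

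(b) A prescribed submatrix of $H_{00}$ with at most $d_n=o(n)$ rows and columns can be coupled to a standard Gaussian matrix with operator norm error $O_p(d_n/\sqrt n)$. The same holds for $d_n$ entries of one row of $H_{10}$ or one column of $H_{01}$.

*Proof.* Represent $Q_0$ as the polar factor of a standard Gaussian matrix $Z$ with columns in $Q_1^\perp$. Then $E(Z\mid Q_0)=\{1+o(1)\}\sqrt nQ_0$, so Jensen's inequality replaces $\sqrt nQ_0$ by $\{1+o(1)\}Z$.

Given $P_0$, the columns of $(P_1N_Y,P_0)^\top Z$ are independent with covariance $I+O(\|P_0^\top Q_1\|)$. This is $I+o(1)$ on a suitable $\Omega_n$. Adding independent Gaussian noise raises it to $\sigma_n^2I$ and can only increase the expectation. Now drop the indicator and treat $P_0^\top Q_1N_X$ in the same way. Finally add noise in the zero block. This proves (a).

For (b), use the polar representation for the selected columns only. The submatrix becomes $\{I+O_p(d_n/n)\}G\{I+O_p(\sqrt{d_n/n})\}$. A material row or column is handled in the same way. ∎

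A *$(p,q)$-frame* is a pair $E=\mathrm{diag}(I_{s_0},E_0)$, $F=\mathrm{diag}(I_{t_0},F_0)$, where $E_0$ has $p$ columns, $F_0$ has $q$ columns, and $\|E_0\|,\|F_0\|\le1$. Its *cost* is the sum of $\inf_\xi f^\top A_\xi f$ over the columns $f$ of $F_0$, plus the corresponding sum for $E_0$. Put
$$
\mathcal V_\vartheta(p,q)=\sup_{E,F}\{|E^\top HF|^2-\vartheta\,\mathrm{cost}\}.
$$

**Lemma 3.** Fix $\varepsilon\in(0,1)$. With high probability, uniformly over any range of $(s,t)$ in which $\min(s,t)(k+l)=o(n)$:

(a) If $s<s_0$ or $t<t_0$, then $\Lambda(s,t)\le\Lambda_0-c_0n$, where $c_0>0$.

(b) If $(s,t)=(s_0+p,t_0+q)$ with $p,q\ge0$, then $\Lambda(s,t)\le\Lambda_0+(1+\varepsilon)\mathcal V_{1-\varepsilon}(p,q)+O_p(1)$.

(c) If the columns of $E_0$ and $F_0$ are unit vectors supported on distinct windows, then
$$
\Lambda(s_0+p,t_0+q)\ge\Lambda_0+(1-\varepsilon)|E^\top HF|^2-(1+\varepsilon)\,\mathrm{cost}-O_p(1).
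$$

In particular, $\Lambda(s_0,t_0)=\Lambda_0+O_p(1)$.

*Proof.* **Step 1: the objective.** Work in the sample eigenbases. Given $\Gamma,\Phi$, let $E,F$ be orthonormal bases for the spans of $S_Y^{1/2}\Gamma$ and $S_X^{1/2}\Phi$. Choose $F$ so that $F^\top S_X^{-1}F=\mathrm{diag}(1/h_i)$, and set
$$
W_X=S_X^{-1}F\,\mathrm{diag}(h_i)-F.
$$
Then $F^\top W_X=0$. Choose $E$ and define $W_Y$ likewise. The objective in (2) equals
$$
nJ(E^\top RF)-n\log\det(I+W_X^\top W_X)-n\log\det(I+W_Y^\top W_Y). \tag{9}
$$
With $\kappa^2=|W_X|^2+|W_Y|^2$, the two subtracted terms total at least $n\log(1+\kappa^2)$. Taking centers $\log h_i$ shows that the columns of $E,F$, with material coordinates deleted, have total cost at most $\{1+o(1)\}n\kappa^2$.

Write $\breve D=\left(\begin{smallmatrix}0&D\\D^\top&0\end{smallmatrix}\right)$. For $\|B_0\|$ bounded away from one and $\|D\|=o(\sqrt n)$, Taylor's formula gives
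$$
nJ(B_0+D/\sqrt n)=nJ(B_0)+2\sqrt n\langle(I-B_0B_0^\top)^{-1}B_0,D\rangle+\{1+o(1)\}\mathcal Q(D), \tag{10}
$$
where $\mathcal Q(D)=\frac12\mathrm{tr}[\{(I+\breve B_0)^{-1}\breve D\}^2]\asymp|D|^2$. Suppose $B_0=\mathrm{diag}(R_{11},0)+o(1)$ in operator norm. Since $\Delta_{11}=0$, block inversion and (8) show that every $(p,q)$-frame $(\hat E,\hat F)$ satisfies
$$
\mathcal Q(\hat E^\top\Delta\hat F)^{1/2}=\{1+o_p(1)\}|\hat E^\top H\hat F|+O_p(1). \tag{11}
$$

For the frames in (c), the linear term of (10) vanishes. The supports are disjoint and narrow, so the subtracted terms in (9) are at most $\{1+o(1)\}\mathrm{cost}$. This proves (c).

For general $E,F$, enlarge their spans to contain the material coordinates. This increases $J$ and removes the linear term. Hence
$$
nJ(E^\top RF)\le\Lambda_0+C|E^\top\Delta F|^2+C\|\Delta\|^2\le\Lambda_0+C\min(s,t)\|\Delta\|^2. \tag{12}
$$
This bound holds for all $(s,t)$. In the stated range it shows that a candidate with objective at least $\Lambda_0-c_0n$ has $\kappa$ as small as we please, provided $c_0$ is small. A candidate with objective at least $\Lambda_0$ has $\kappa=o_p(1)$.

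**Step 2: matching material coordinates.** Let $e_j$ be a material coordinate vector. The $i$th column of $W_X$ is $(h_iS_X^{-1}-I)f_i$. By the eigengap, either exactly one column of $F$ is within $C\kappa$ of $\pm e_j$, or $|F^\top e_j|\le C\kappa$.

In the second case, (10) shows that $J(E^\top RF)$ exceeds the value of $J$ at $R^0$ with column $j$ deleted by at most $C\kappa+o_p(1)$. That value is below $J(R^0)$ by a positive constant. The same argument applies to rows. Thus, for small $c_0$, every candidate with objective at least $\Lambda_0-c_0n$ matches all material coordinates. This proves (a).

**Step 3: the linear term.** Take a candidate with objective at least $\Lambda_0$, and apply (10) with $B_0=E^\top R^0F$. We have $nJ(B_0)\le\Lambda_0$. The linear term is a combination, with bounded coefficients, of
$$
\sqrt n\,(EE^\top e_i)^\top\Delta(FF^\top e_j),\qquad i,j\text{ material}.
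$$
Put $g=(I-FF^\top)e_j$ and $w=g-W_XF^\top e_j$. Both have norm $O(\kappa)$ and are orthogonal to $F$. The identity $S_XF=F\,\mathrm{diag}(h_i)-S_XW_X$ gives
$$
\hat\tau_jg=(I-FF^\top)S_Xw,\qquad F^\top S_Xw=-W_X^\top S_Xw.
$$
Thus $\hat\tau_jg=S_Xw+O(\kappa^2)$, and similarly on the response side.

By (8), Lemma 2, and the bounded traces, $|\Delta_{1\cdot}S_X|+|S_Y\Delta_{\cdot1}|=O_p(1)$. The linear term is therefore
$$
O_p(\sqrt n\kappa)+O(\sqrt n\kappa^2\|\Delta\|)=O_p(\sqrt n\kappa)+o_p(n\kappa^2).
$$

Finally, reorder and sign the columns, replace the matched ones by coordinate vectors, and delete the material coordinates of the others. This moves $E,F$ by $O(\kappa)$ and produces a $(p,q)$-frame. It changes $E^\top\Delta F$ by $o_p(\sqrt n\kappa)$. Equations (9)–(11) and the cost bound give (b). ∎

### S3. The Upper Bound

**Lemma 4.** (a) Fix $\theta,c,d,\varepsilon>0$. With high probability, all $(p,q)$-frames, for all $p,q\ge0$, satisfy
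$$
\frac{|E^\top HF|^2}{1+c+(2+c)d+\varepsilon}\le(1+\varepsilon)\theta\,\mathrm{cost}+\frac{q\delta_X^2}{\theta c(1+c)}+\frac{p\delta_Y^2}{\theta d^2}+(p+q)L+\varepsilon(p+q+1)M+Cst,
$$
where $s=s_0+p$ and $t=t_0+q$.

(b) For fixed $p,q$ and $\vartheta>0$,
$$
\mathcal V_\vartheta(p,q)\le\Psi\{q\delta_X^2/\vartheta,\;p\delta_Y^2/\vartheta,\;(p+q)L\}+o_p(M).
$$

*Proof.* We compare the supremum with a Gaussian mixture, as in PAC-Bayesian bounds (Catoni 2007). For the sharp constant we use the nearly orthogonal replicas of Subag (2018).

Condition on $\mathcal F$, and first replace $H$ by $G$. Increasing $\delta_X,\delta_Y$ by arbitrarily small multiples of $\sqrt M$, we may assume that both are of order $\sqrt M$.

**Step 1: the mixture.** Fix $\eta\in\mathbb R^{s\times t}$ and a center for each of the $p+q$ extra columns. Let $V_X$ be the Gram matrix of the last $q$ columns of $\eta$. For a positive definite $q\times q$ matrix $\mu$ and each immaterial index $v$, put
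$$
T_v=\theta^{-1}[\mathrm{diag}_j\{A_{\xi_j}(v,v)\}+\mu]^{-1},\qquad \bar T_v=(T_v^{-1}+V_X)^{-1}.
$$
Let $w=\delta_X/\{\theta c(1+c)\}$. Choose $\mu\succeq c^2w^2I$ to minimize
$$
K_X=\theta\,\mathrm{tr}\mu+\sum_v\log\det(I+T_vV_X).
$$
The first-order condition gives $\sum_v(T_v-\bar T_v)\preceq I$. Since $T_v-\bar T_v=\bar T_v(V_X+V_XT_vV_X)\bar T_v$, it follows that
$$
\sum_v\bar T_vV_X\bar T_v\preceq I. \tag{13}
$$
Also $\|\bar T_v\|=O(1/M)$, and $\sum_v\bar T_v\preceq\{1+c+o(1)\}I$ by Lemma 1.

To bound $K_X$, evaluate it at $\mu=c^2w^2I$ and apply Hadamard's inequality. Bound each logarithm by its tangent at $(V_X)_{jj}=\theta(1+2c)w^2$. Lemma 1 then gives
$$
K_X\le q\Big\{\theta c^2w^2+\frac{\delta_Xw}{1+c}+o(M)\Big\}+\{c+o(1)\}|\eta|^2. \tag{14}
$$
The first two terms in braces sum to $\delta_X^2/\{\theta c(1+c)\}$. Make the same construction for $Y$, with $d$ in place of $c$.

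Let $\Phi$ have independent $N(0,T_v)$ rows, and let $\Gamma$ be its independent response counterpart. Put $\Theta=\mathrm{diag}(I,\Gamma)\,\eta\,\mathrm{diag}(I,\Phi)^\top$ and
$$
Z=E_{\Gamma,\Phi}\exp\{\langle G,\Theta\rangle-|\Theta|^2/2\}.
$$
Then $E_GZ=1$.

Given a frame, shift the integration variables by $(E_0,F_0)$. Averaging over their joint change of sign removes the odd terms from a lower bound, because $\cosh\ge1$. Use $E^\top E\preceq I$ and $F^\top F\preceq I$, and absorb the separate quadratic terms into the Gaussian densities. With $D=E^\top GF$ and the cost evaluated at the chosen centers, we obtain
$$
2\log Z\ge2\langle\eta,D\rangle-|\eta|^2-\theta\,\mathrm{cost}-K_X-K_Y+2\log Z_0, \tag{15}
$$
where
$$
Z_0=\bar E\exp\{\langle G_{00},\tilde\Theta\rangle-|\tilde\Theta|^2/2-\chi/2\},\qquad\tilde\Theta=\Gamma\eta_{00}\Phi^\top,
$$
$$
\chi=\mathrm{tr}\{\eta_{00}^\top(E_0^\top\Gamma+\Gamma^\top E_0)\eta_{00}(F_0^\top\Phi+\Phi^\top F_0)\}.
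$$
Under $\bar E$, the rows have the covariances $\bar T_v$.

Restrict the centers to a grid of mesh $n^{-1/2}$ with $O(\sqrt nL)$ points. This raises the cost to at most $(1+\varepsilon)\mathrm{cost}+C(p+q)$. Restrict $\eta$ to integer matrices. Apply Markov's inequality to the average of the $Z$'s with weights $2^{-p-q-2}$ for $(p,q)$, uniform weights for centers, and weights proportional to $e^{-\varepsilon|\eta|^2/2}$ for $\eta$. With high probability, all of them satisfy
$$
2\log Z\le(p+q)L+\varepsilon(p+q+1)M+\varepsilon|\eta|^2+Cst. \tag{16}
$$

**Step 2: proof of (a).** On the response side, use instead $\mu=\{\delta_Y/(\theta d)\}^2I$. The row covariances then sum to at most $\{d+o(1)\}I$, and
$$
K_Y\le p\delta_Y^2/(\theta d^2)+\{d+o(1)\}|\eta|^2.
$$
Jensen's inequality gives $2\log Z_0\ge-\{(1+c)d+o(1)\}|\eta|^2$. Combine (14)–(16) and optimize over $\eta$. Rounding $\eta$ costs $O(st)$, and (a) follows after renaming $\varepsilon$. The only distributional fact used was $E_GZ\le1$, so Lemma 2(a) gives the same conclusion for $H$.

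**Step 3: a sharper bound for $Z_0$.** Fix $p,q,C_0$. We claim that
$$
\log Z_0\ge-o_p(M) \tag{17}
$$
uniformly over frames, grid centers, and integer $\eta$ with $|\eta|^2\le C_0M$. If $\eta_{00}=0$, then $Z_0=1$. Otherwise, use the singular value decomposition to write $\eta_{00}=ba^\top$, with $a^\top a=b^\top b=\Sigma_0\succ0$.

Take $m$ independent copies $(\Gamma^i,\Phi^i)$ under $\bar E$. Write a further copy as $\Phi(g)$, a linear function of a standard normal vector $g$. Define the linear map
$$
L_Xg=\big((\Phi^ia)^\top\Phi(g)a\big)_{i\le m},
$$
and define $L_Y$ similarly with $b$.

The matrix $L_XL_X^*$ has fixed size. Its expectation is block diagonal, each block being the map
$$
\mathcal K(D)=\sum_vB_vDB_v,\qquad B_v=a^\top\bar T_va.
$$
Since $a\Sigma_0a^\top=\eta_{00}^\top\eta_{00}\preceq V_X$, inequality (13) gives $\mathcal K(\Sigma_0)\preceq\Sigma_0$. The map $\mathcal K$ preserves the order on Hermitian matrices, so its powers are bounded. It is also self-adjoint for the Frobenius inner product, so $\|\mathcal K\|\le1$. The entries of $L_XL_X^*$ have variance $O(\sum_v\|B_v\|^4)=O(1/M)$. Therefore $\|L_X\|\le1+o_p(1)$.

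Put $\Theta_+=\sum_i\tilde\Theta^i$ and $\lambda=1-\varepsilon$. Let $\mathcal S$ be the event on which:

- $\|L_X\|,\|L_Y\|\le1+\varepsilon/2$;
- $\|(\Phi^1,\dots,\Phi^m)\|,\|(\Gamma^1,\dots,\Gamma^m)\|\le C$;
- $|\Theta_+|^2$ differs from $\sum_i|\tilde\Theta^i|^2$ by at most $M$.

The Gram matrices have entrywise variance $O(1/M)$. Hence $\mathcal S$ has probability tending to one, with $C$ independent of $m$. Define
$$
Z_1=\bar E\big[1_{\mathcal S}\exp\{\lambda\langle G_{00},\Theta_+\rangle-\lambda^2|\Theta_+|^2/2\}\big].
$$
Then $E_GZ_1\to1$. In $E_GZ_1^2$, drop the indicator for the second set of copies and integrate them out. This gives
$$
E_GZ_1^2\le\bar E\big[1_{\mathcal S}\det(I-\lambda^4L_Y^*L_XL_X^*L_Y)^{-m/2}\big]\le C(m,\varepsilon),
$$
because $L_Y^*L_X$ has bounded rank.

By the Paley–Zygmund inequality, $P(Z_1\ge1/4)$ is bounded away from zero. Moreover, $\log Z_1$ is $C\sqrt{mM}$-Lipschitz in $G$. Gaussian concentration gives, for large $n$,
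$$
P(\log Z_1<-\varepsilon mM)\le e^{-c_1\varepsilon^2mM},
$$
with $c_1$ independent of $m$. There are at most $e^{CM}$ choices of centers and $\eta$, so a union bound applies for large fixed $m$.

On $\mathcal S$, every frame satisfies
$$
\sum_i|\chi^i|\le4|\eta|^2\Big(\sum_i|E_0^\top\Gamma^i|^2\Big)^{1/2}\Big(\sum_i|F_0^\top\Phi^i|^2\Big)^{1/2}\le CM.
$$
Hölder's inequality now gives $Z_0^m\ge e^{-CM-C\varepsilon mM}Z_1^{1/\lambda}$. Thus $\log Z_0\ge-C(\varepsilon+1/m)M$ with high probability, which proves (17).

**Step 4: proof of (b).** By (a) with small $\theta$, frames with $|D|^2\ge\vartheta\,\mathrm{cost}$ have $|D|^2\le C_0M$ with high probability. This holds for both $G$ and $H$. So $\mathcal V_\vartheta$ may be replaced by
$$
\sup_{E,F,\;|\eta|^2\le C_0M}\{2\langle\eta,D\rangle-|\eta|^2-\vartheta\,\mathrm{cost}\}. \tag{18}
$$
For $G$, combine (14)–(17), take $\theta$ just below $\vartheta/(1+c+d)$, and optimize over $c,d$. This gives the bound in (b).

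The function (18) is convex and $O(\sqrt M)$-Lipschitz in the matrix. By concentration, its expected positive excess over that bound is $o(M)$, also at $\sigma_nG$. Lemma 2(a) transfers this to $H$. ∎

### S4. The Lower Bound

**Lemma 5.** Suppose that $\delta_X^2\asymp\delta_Y^2\asymp M$. For fixed $(p,q)\ne(0,0)$,
$$
\Lambda(s_0+p,t_0+q)-\Lambda_0\ge\Psi\{q\delta_X^2,p\delta_Y^2,(p+q)L\}-o_p(M).
$$

*Proof.* We construct the spurious directions by bidiagonalization (Golub and Kahan 1965), using Gaussian conditioning as in Bolthausen (2014). The weights are modeled on Bayesian message passing (Rangan and Fletcher 2012). The last step adapts the second moment argument for spread measures (Mossel et al. 2022).

Pass to a subsequence on which $\delta_X^2/M$, $\delta_Y^2/M$, and $L/M$ converge, and treat these ratios as constant up to $o(1)$ errors. Fix a small $\varepsilon>0$. For each of the $p+q$ extra columns, reserve a separate collection of
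$$
N_w=\lceil\sqrt n\,e^{-\varepsilon M}\rceil
$$
windows. Lemma 1(b) permits this, and their total size $d_n$ satisfies $d_n^2/n=o(M)$. By Lemma 2(b), we may replace the relevant submatrix of $H$ by $G$, with operator norm error $o_p(\sqrt M)$.

**Step 1: parameters.** First suppose $p,q\ge1$. Put $h=(p+q)(L+\varepsilon M)$, and let $(c,d)$ attain $\Psi_*=\Psi(q\delta_X^2,p\delta_Y^2,h)$. Set
$$
\Pi=1+c+d,\quad \bar x=\frac{q\delta_X^2}{c(1+c)},\quad \bar y=\frac{p\delta_Y^2}{d(1+d)},\quad \zeta^2=2(\bar x+\bar y)+h/\Pi.
$$
Stationarity in (3) gives
$$
\zeta^2\frac{c(1+c)}{1+2c}=\Pi\bar x,\qquad\zeta^2\frac{d(1+d)}{1+2d}=\Pi\bar y,\qquad\Pi^2(\zeta^2-\bar x-\bar y)=\Psi_*. \tag{19}
$$

Fix a tuple of $p$ row windows and $q$ column windows, with Gaussian blocks $G_{ij}$. On the union of the column windows, let $A$ be the direct sum of their matrices $A_\xi$. With $w=\Pi\delta_X/\{c(1+c)\}$, define
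$$
T_X(\sigma)=\frac\Pi q\big[A+w^2\{c^2+(1+2c)\sigma\}\big]^{-1},\qquad\varphi_c(\sigma)=1+c-\frac{c(1+c)}{\sqrt{c^2+(1+2c)\sigma}}.
$$
By (19), $T_X(\sigma)^{-1}=T_X(0)^{-1}+\sigma\zeta^2I$. By Lemma 1(b),
$$
\mathrm{tr}\,T_X(\sigma)=1+c-\varphi_c(\sigma)+o(1),\qquad\mathrm{tr}[A\{T_X(0)-T_X(1)\}]=\Pi^2\bar x/q+o(M), \tag{20}
$$
with asymptotically equal contributions from the windows. Define $T_Y$ and $\varphi_d$ similarly.

Both $\varphi_c$ and $\varphi_d$ are increasing, strictly concave, and fix $0$ and $1$. For small $\varepsilon'>0$, put $\alpha_0=\beta_0=0$ and
$$
\alpha_{r+1}=\varepsilon'+\varphi_d(\beta_r),\qquad\beta_r=\varphi_c(\alpha_r).
$$
These sequences increase. By choosing $\varepsilon'$ small and then a fixed number of steps $m$ large, we make $\alpha_m,\alpha_{m+1},\beta_m$ arbitrarily close to one. Write $\dot\alpha_r=\alpha_r-\alpha_{r-1}$ and $\dot\beta_r=\beta_r-\beta_{r-1}$.

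**Step 2: construction.** Start with an independent vector $u_1\sim N[0,\varepsilon'\{T_Y(0)-T_Y(1)\}]$. Hats denote Gram–Schmidt normalization within each window. For $r=1,\dots,m$, perform two operations.

- Reveal every $G_{ij}^\top\hat u_r^{(i)}$. Its component orthogonal to $v_1^{(j)},\dots,v_{r-1}^{(j)}$ is a fresh standard Gaussian. Complete it with auxiliary normals to a standard vector $g_r^{ij}$. Set
$$
g_r=\Big(p^{-1/2}\sum_ig_r^{ij}\Big)_j,\qquad v_r=\zeta\dot\alpha_r^{1/2}T_X(\alpha_r)g_r.
$$
- Reveal every $G_{ij}\hat v_r^{(j)}$. Complete its component orthogonal to $u_1^{(i)},\dots,u_r^{(i)}$ to a standard vector $h_r^{ij}$. Set
$$
h_r=\Big(q^{-1/2}\sum_jh_r^{ij}\Big)_i,\qquad u_{r+1}=\zeta\dot\beta_r^{1/2}T_Y(\beta_r)h_r.
$$

Under the original law $P$, all the innovations $g_r^{ij},h_r^{ij}$ are independent and standard. Define $Q$ by changing only the covariances of the averages $g_r$ and $h_r$, to
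$$
I+\zeta^2\dot\alpha_rT_X(\alpha_{r-1})\qquad\text{and}\qquad I+\zeta^2\dot\beta_rT_Y(\beta_{r-1}).
$$
Under $Q$, the vectors $v_r$ and $u_{r+1}$ are independent Gaussians with covariances $T_X(\alpha_{r-1})-T_X(\alpha_r)$ and $T_Y(\beta_{r-1})-T_Y(\beta_r)$. These have norm $O(1/M)$. Within each window the vectors are therefore asymptotically orthogonal, with squared norms tending to $\dot\beta_r/q$ and $\dot\alpha_{r+1}/p$.

By construction, $\hat u_r^{(i)\top}G_{ij}\hat v_{r'}^{(j)}$ equals $\langle g_r^{ij},\hat v_{r'}^{(j)}\rangle$ if $r'\ge r$, and $\langle h_{r'}^{ij},\hat u_r^{(i)}\rangle$ otherwise. Hence, up to $o_Q(\sqrt M)$,
$$
u_r^\top Gv_r=\zeta\dot\alpha_r(1+c-\beta_{r-1}),\qquad u_{r+1}^\top Gv_r=\zeta\dot\beta_r(1+d-\alpha_r+\varepsilon'),
$$
and all other pairings vanish.

Put $u=\sum_ru_r$ and $v=\sum_rv_r$. Since $\sum_r(\dot\alpha_r\beta_{r-1}+\dot\beta_r\alpha_r)=\alpha_m\beta_m$, the ratio $u^\top Gv/(\zeta|u||v|)$ can be made arbitrarily close to $\Pi$. Form a frame by normalizing the restrictions of $u$ and $v$ to the windows. By (20), its cost at the window centers differs from $\Pi^2(\bar x+\bar y)$ by an arbitrarily small multiple of $M$.

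Let $f(G)$ be (18) with $\vartheta=1$ and $D=E_0^\top GF_0$, restricted to frames of unit vectors supported on tuples of reserved windows. Since $\Pi^2\zeta^2\le2\Psi_*$, the constant $C_0$ can be chosen independently of $\varepsilon$. By (19), the constructed frame has value at least $\Psi_*-\varepsilon M$ with $Q$-probability tending to one.

**Step 3: the change of measure.** Up to $o(M)$, twice the Kullback–Leibler divergences of $g_r$ and $h_r$ are
$$
\zeta^2\int_{\alpha_{r-1}}^{\alpha_r}\{\varphi_c(\sigma)-\beta_{r-1}\}\,d\sigma\qquad\text{and}\qquad\zeta^2\int_{\beta_{r-1}}^{\beta_r}\{\varphi_d(\sigma)-\alpha_r+\varepsilon'\}\,d\sigma.
$$
Now $\int_0^1\varphi_c=1+c-2c(1+c)/(1+2c)$. By (19), the total is, within an arbitrarily small multiple of $M$,
$$
\zeta^2\Big(\int_0^1\varphi_c+\int_0^1\varphi_d-1\Big)=\Pi\zeta^2-2\Pi(\bar x+\bar y)=h.
$$

Let $\mathcal L=dQ/dP$. For a subarray $S$ of $p'\times q'$ blocks, let $\mathcal L_S$ be the marginal likelihood ratio of its innovations. By convexity of $x-\log(1+x)$, their divergence is at most the fraction $p'q'/(pq)$ of the total, up to $o(M)$. The $Q$-variance of $\log\mathcal L_S$ is $O(M)$. Since $p'q'(p+q)/(pq)\le p'+q'$, with $Q$-probability tending to one,
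$$
\log\mathcal L_S\le(p'+q')(L+\varepsilon M)/2+\varepsilon M\qquad\text{for every }S. \tag{21}
$$

We also have
$$
E_P(\mathcal L/\mathcal L_S\mid G_S)=1. \tag{22}
$$
Indeed, after each operation, the conditional expectation of a bounded function of $G_S$ depends on the new innovations only through those in $S$. The corresponding factor of $\mathcal L/\mathcal L_S$ has mean one given those innovations and the past. Removing the factors in reverse order proves (22).

If $p=0$, use one material row $g$ and a single operation, with $d=\bar y=0$. Give $g$ the covariance $I+\zeta^2T_X(0)$ under $Q$, and take $v=\zeta T_X(1)g$. Then $|v|\to1$ and $g^\top v=\Pi\zeta+o_Q(\sqrt M)$. Twice the divergence is $\zeta^2\int_0^1\varphi_c+o(M)=h+o(M)$. The value bound, (21), and (22) again hold, with $D=g^\top F_0$ and blocks indexed by column windows. The case $q=0$ is symmetric.

**Step 4: searching over tuples.** For each tuple, let $W$ be $\mathcal L$ times the indicator that (21) holds and the constructed frame has value at least $\Psi_*-\varepsilon M$. Use independent auxiliary variables for different tuples. Then $E_PW\to1$, uniformly.

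Two tuples sharing $p'$ row windows and $q'$ column windows are conditionally independent given their common blocks. By (21) and (22),
$$
E_P(WW')\le\exp\{(p'+q')(L+\varepsilon M)/2+\varepsilon M\}.
$$
Such pairs form a fraction at most $CN_w^{-p'-q'}$ of all pairs. The second moment inequality gives
$$
P\{f(G)\ge\Psi_*-\varepsilon M\}\ge e^{-C\varepsilon M}.
$$
The function $f$ is $C\sqrt M$-Lipschitz, with $C$ independent of $\varepsilon$. Gaussian concentration therefore gives $f(G)\ge\Psi_*-C\sqrt\varepsilon M$ with high probability. Returning to $H$ changes $f$ by $o_p(M)$. Apply Lemma 3(c), and let $\varepsilon\to0$. ∎

### S5. Proofs of the Main Results

*Proof of Theorem 1.* The upper bound follows from Lemmas 3(b) and 4(b) and the continuity of $\Psi$. The additional conditions imply $\delta_X^2\asymp\delta_Y^2\asymp M$, so Lemma 5 gives the lower bound. ∎

*Proof of Theorem 2.* The extra penalty at $(s_0+p,t_0+q)$ is $(qs_0+pt_0+pq)L$. Part 2 is thus immediate from Theorem 1.

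For part 1, first consider $\min(s,t)\le n^{1/3}$. Lemma 3 applies and excludes $s<s_0$ and $t<t_0$. By (4) and (5), we can choose $c\in(a,\sqrt{s_0}-1)$. Apply Lemma 4(a) with small $d,\varepsilon$ and with $\theta$ just below $1/(1+c)$. Since $(1+c)(1+a^2/c)<s_0$, Lemma 3(b) yields, for some $\varepsilon_0>0$,
$$
\Lambda(s,t)-\Lambda_0\le\{(s_0-\varepsilon_0)q+Cp+C\}L+Cst.
$$
This excludes all pairs with $q$ above a fixed constant. The symmetric argument excludes all pairs with $p$ above a fixed constant. Theorem 1 and (5) exclude the finitely many remaining incorrect pairs.

Now let $u=\min(s,t)>n^{1/3}$, and suppose that a candidate has BIC no larger than that of $(s_0,t_0)$. With probability arbitrarily close to one, (9) and (12) give
$$
n\log(1+\kappa^2)\le Cu(k+l)-u^2L+s_0t_0L\le Cn,
$$
because $k+l=O(\sqrt{nL})$. So $\kappa$ is bounded.

Delete the material coordinates of all columns of $E$ and $F$, and use the results as the extra columns of an $(s,t)$-frame. Its cost is at most $Cn\log(1+\kappa^2)$. The deletion changes $|E^\top\Delta F|$ by at most $C\|\Delta\|$. Equations (8), (9), and (12), together with Lemma 4(a) for small $\theta$, bound the candidate's objective by
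$$
\Lambda_0+C\{(s+t)L+st+k+l\}=\Lambda_0+o(stL).
$$
This contradicts the choice of candidate. ∎

*Proof of Corollary 1.* Pass to subsequences on which $\delta_X/\sqrt L\to a\in[0,\infty]$. If $a=\infty$, Theorem 1 gives failure. For finite $a$, convexity of $1/\{c(1+c)\}$ allows $c=d$ in $\Psi(a^2,a^2,2)$. With $z=1+2c$,
$$
\Psi(a^2,a^2,2)=\inf_{z>1}\Big\{\frac{8a^2z^2}{z^2-1}+2z\Big\}.
$$
This is below or above $2u+1$ according as $a^2$ is below or above
$$
\max_{z>1}\frac{(2u+1-2z)(z^2-1)}{8z^2}.
$$
The maximum occurs where $z^3+z=2u+1$, and it equals $a_u^2$.

For $p,q\ge1$, taking $c=d$ gives $\Psi(qa^2,pa^2,p+q)\le\frac{p+q}2\Psi(a^2,a^2,2)$, while $pq\ge(p+q)/2$. So the inequality for $(1,1)$ implies all those with $p,q\ge1$.

The inequalities with $pq=0$ follow from $a_u<\sqrt u-1$. For $u=2,3$ this is shown by the values in Section 4. For $u\ge4$, we have $a_u^2<u/4\le(\sqrt u-1)^2$. Theorem 2 now gives the threshold. Finally, $z^3\sim2u$ gives $a_u\sim\sqrt u/2$. ∎

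*Proof of Corollary 2.* Here $L=o(M)$, and all penalties are $o(n)$. Lemma 3(a) excludes underfitting. For overfitting, use Theorem 1, (4), and
$$
(x^{1/3}+y^{1/3})^3\le4(x+y).
$$
This proves consistency for $K>4$. Equality holds when $x=y$. If $K<4$, choose fixed positive integers $p,q$ for which $q\delta_X^2/(p\delta_Y^2)$ has limit sufficiently close to one. The pair $(s_0+p,t_0+q)$ then has a smaller criterion than $(s_0,t_0)$ with probability tending to one. ∎
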